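# Distributed Online Optimization with Arbitrary Local Updates: The Minimax Regret of Primal Averaging in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed methods let each node improve its decision locally and then average the decisions. Mirror descent is often used as the local step, in the hope that the network inherits its mild dependence on the dimension. We determine how much can be inherited, for every norm and over all continuous local descent rules. On the unit ball of a normed space $X$, with at least two nodes, exact consensus and a long horizon $T$, the normalized minimax dynamic regret is $\Theta(\sqrt{\Lambda(X)T(1+A)})$. Here $A$ is the path length, and $\Lambda(X)$ is the least gradient bound of a strongly convex regularizer that obeys a third-order inequality. An any-batch mirror descent attains this rate, so no other rule in the class is better by more than an absolute constant. It follows that primal averaging has dimension-free $O(\sqrt T)$ regret only in norms uniformly equivalent to Euclidean ones. It keeps the logarithmic dimension dependence on the $\ell_1$ ball, loses it on the nuclear-norm ball, and does no better than gradient descent on large $\ell_2$-sums of any space. On $\ell_p$ balls with $1<p<\infty$, $p\ne2$, and sufficiently high dimension, its regret is linear.

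## 1. Introduction

In distributed online optimization, data arrive over time at computing nodes of different speeds. A common design lets every node process the samples it can, update its own decision, and average the result with its neighbors. We call this design *primal averaging*. It underlies distributed subgradient descent (Nedic & Ozdaglar, 2009), federated averaging (McMahan et al., 2017), and distributed online mirror descent (Shahrampour & Jadbabaie, 2017).

Eshraghi & Liang (2020) carried this design to heterogeneous, time-varying networks with Distributed Any-Batch Mirror Descent (DABMD). They chose mirror descent because a regularizer adapted to the geometry can replace a polynomial dependence on the dimension by a logarithmic one. For a single node, this adaptation is known to be essentially optimal in very general geometries (Srebro et al., 2011).

In a network the matter is less clear, because gradients are added in the dual space while decisions are averaged in the primal space. The usual analysis connects the two by assuming that the Bregman divergence is convex in its second argument. We will see that, on a norm ball, this assumption makes the resulting bound no better than that of preconditioned gradient descent. The loss could lie in the analysis, in the use of mirror descent as the local step, or in averaging itself. We therefore ask for the best regret that *any* local rule can achieve when it is followed by primal averaging.

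**Contributions.** We answer this question up to absolute constants, for every norm and all sufficiently long horizons. The answer is governed by a class of regularizers that we call *concordant*. They suffice for any-batch mirror descent on time-varying networks (Theorem 2). Our main result is the converse (Theorem 3). From arbitrary continuous descent rules with $O(\sqrt T)$ regret, we construct a concordant regularizer that is as good. The rules may differ between nodes, and need not be differentiable or derived from a potential. We also prove linear regret for short horizons on $\ell_p$ balls (Theorem 5), and evaluate the minimax rate in several geometries (Theorem 6).

The table shows the factor multiplying $\sqrt{T(1+A)}$ in the normalized regret.

| Unit ball | Single node | Best primal averaging | Gradient descent bound |
|---|---|---|---|
| $\ell_1^d$ | $O(\sqrt{\log d})$ | $\Theta(\sqrt{\log d})$ | $\sqrt d$ |
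| Nuclear norm, $m\times m$ | $O(\sqrt{\log m})$ | $\Omega(m^{1/8})$ | $\sqrt m$ |
| $\ell_2^m(\ell_1^k)$, $m\ge k^2$ | $O(\sqrt{\log k})$ | $\Theta(\sqrt k)$ | $\sqrt k$ |

## 2. Related Works

### 2.1. Distributed Computation

The dynamic regret bounds of Shahrampour & Jadbabaie (2017) and Eshraghi & Liang (2020) are the closest to this work. Both rely on separate convexity of the Bregman divergence (Bauschke & Borwein, 2001). For offline nonconvex problems, Qiu et al. (2026) replace separate convexity and smoothness of the mirror map by a new regularity condition on the regularizer. These are sufficient conditions for particular algorithms.

Yuan et al. (2021) coined the phrase "curse of primal averaging" for the loss of structure, such as sparsity, when models are averaged. They support it with examples and experiments, and propose averaging dual variables, as in Duchi et al. (2012) and Hosseini et al. (2013). Wan et al. (2024) obtain nearly optimal dependence on the network for Euclidean problems. Our subject is the dependence on the geometry.

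### 2.2. Online Optimization

Srebro et al. (2011) prove that mirror descent is nearly universal for a single learner. Our characterization is an analogue for primal averaging, with a smaller class of regularizers and a topological proof in place of martingale inequalities. Cheng et al. (2019) prove lower bounds for methods with quadratic regularizers, whereas ours allow nonlinear updates.

Several ingredients have earlier sources. Concordance implies that the conjugate regularizer is quasi-self-concordant in the sense of Bach (2010). Our constraint penalty follows Cutkosky & Orabona (2018), and our $\ell_1$ regularizer is the hypentropy of Ghai et al. (2020). Passing from approximate additivity to linearity goes back to Hyers (1941). Circulation around closed paths also appears as an obstruction to low regret in Soleymani et al. (2026), for a different question.

## 3. Network Model and Problem Formulation

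### 3.1. Heterogeneous Time-Varying Computing Network

There are $n\ge2$ nodes. In round $t$ they communicate through a doubly stochastic matrix $P^t$. We assume a mixing time $\tau$: any two rows of any product $P^{t+\tau-1}\cdots P^t$ are within total variation distance $1/2$. The standard assumptions of bounded connectivity intervals and weights bounded below give a finite $\tau$ (Nedic & Ozdaglar, 2009).

*Exact consensus* means $P^t_{ij}=1/n$, so that $\tau=1$. It describes averaging by a server, and the limit of many consensus iterations per round.

### 3.2. Distributed Online Optimization

Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $\mathcal X$, and let $\mathcal B$ be the unit ball of the dual norm $\|\cdot\|_*$. In round $t$, node $i$ submits $z_{i,t}\in\mathcal X$ and processes $b_{i,t}\le b$ samples. Each sample has a convex cost with subgradients in $L\mathcal B$. The local cost $f_{i,t}$ is the sum over the minibatch, and $f_t=\sum_if_{i,t}$. Samples and batch sizes are arbitrary. The dynamic regret is

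$$\mathrm{Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(z_{i,t})-\sum_{t=1}^Tf_t(u_t),$$

where $u_t\in\mathcal X$ is any sequence with $\sum_t\|u_{t+1}-u_t\|\le A$. The per-round minimizers are one such sequence when $A$ bounds their path length. Static regret is the case $A=0$.

Write $\pi(y)=y/\max(1,\|y\|)$ and $D_r(x,y)=r(x)-r(y)-\langle\nabla r(y),x-y\rangle$. The letters $c$ and $K$ denote positive absolute constants.

**Definition 1:** A *primal-averaging method* consists of a common initial state and deterministic maps $U_1,\dots,U_n$. It runs

$$z_{i,t}=\pi(y_{i,t}),\qquad x_{i,t+1}=U_i(y_{i,t},\text{current minibatch}),\qquad y_{i,t+1}=\sum_jP^t_{ij}x_{j,t+1}.\tag{1}$$

Write $U_i(y,g)$ when the minibatch is $b$ copies of the linear cost $\langle g,\cdot\rangle/b$. For $\|y\|<1$, we require that $U_i(y,g)$ be jointly continuous and move downhill:

$$\langle g,U_i(y,g)-y\rangle<0\quad\text{for }g\ne0.\tag{2}$$

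The maps may depend on $X,n,b,L,T,A$ and $\tau$.

These conditions imply $U_i(y,0)=y$ for $\|y\|<1$. They allow any continuously differentiable, strictly convex regularizer with any fixed step size. They also allow several local steps, proximal steps, clipping, and continuous state-dependent preconditioners. The retraction $\pi$ is inactive for methods that stay in $\mathcal X$. DABMD is charged at $x_{i,t}$ instead of $y_{i,t}$, but this gives the same regret on linear costs, which are all that our lower bounds use.

**Definition 2:** Let $r$ be $C^3$ on a neighborhood of $\mathcal X$, with $\nabla r(0)=0$ and Hessian $H$. It is *concordant* if, for all $y\in\mathcal X$ and all $v,w$,

$$\langle H(y)v,v\rangle\ge\|v\|^2,\qquad \|\nabla^3r(y)[v,w]\|_*\le\|H(y)v\|_*\,\|H(y)w\|_*.\tag{3}$$

The *averaging constant* of $X$ is

$$\Lambda(X)=\inf_{r\text{ concordant}}\ \max_{y\in\mathcal X}\|\nabla r(y)\|_*.$$

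Without the second inequality in (3), this infimum is the constant in the usual dynamic regret bound for a single node. We always have $\Lambda(X)\ge1$.

## 4. Concordant Any-Batch Mirror Descent

### 4.1. Algorithm Description

Take a concordant $r_0$ with gradient bound at most $2\Lambda(X)$, and set $r(x)=16r_0(x/4)$. Then $r$ satisfies (3) on $4\mathcal X$, with gradient bound $8\Lambda(X)$. All nodes start at $0$, and each round has three steps.

**Any-Batch Computation:** Node $i$ sums the subgradients at $z_{i,t}$ of the samples it finishes, and divides by $bL$ to obtain $g_{i,t}\in\mathcal B$. The common divisor gives every sample the same weight.

**Local Decision Update:** Let $\chi_{i,t}=1$ if $\|y_{i,t}\|\le2$, and $\chi_{i,t}=0$ otherwise. The node computes

$$x_{i,t+1}=\operatorname*{argmin}_{x\in4\mathcal X}\Big\{\chi_{i,t}\langle g_{i,t},x\rangle+2(\|x\|-1)_++\frac1\alpha D_r(x,y_{i,t})\Big\}.\tag{4}$$

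**Consensus Averaging:** The nodes average once, as in (1).

This is a primal-averaging method. The minimizer in (4) is unique, and hence continuous in $(y,g)$ for $\|y\|<1$. It differs from $y$ when $g\neq0$, so comparing objective values gives (2).

### 4.2. Theoretical Results

Concordance makes primal and dual averages agree to second order.

**Lemma 1** *Let $x_j\in3\mathcal X$, and let the points $\nabla r(x_j)$ have diameter at most $\delta\le1/4$ in the dual norm. For any convex weights $p_j$,*

$$\Big\|\nabla r\Big(\sum_jp_jx_j\Big)-\sum_jp_j\nabla r(x_j)\Big\|_*\le2\delta^2.$$

This estimate takes the place of separate convexity in the regret analysis.

**Theorem 2** *With $\alpha=\min\{\tau^{-1}\sqrt{\Lambda(X)(1+A)/T},\ (1000\tau^2)^{-1}\}$, the algorithm satisfies*

$$\mathrm{Reg}_T\le K\,nbL\,\tau\sqrt{\Lambda(X)\,T(1+A)}.$$

Both results are proved in App. B. We have not tried to optimize the dependence on $\tau$.

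## 5. Arbitrary Local Updates

We now show that $\Lambda(X)$ is unavoidable, whatever the nodes compute locally.

**Theorem 3** *For every $X$ there is $T_0$ with the following property. Let $n\ge2$ and $T\ge T_0(1+A)$. For every primal-averaging method with exact consensus, there are linear costs and comparators of path length at most $A$ such that*

$$\mathrm{Reg}_T\ge c\,nbL\sqrt{\Lambda(X)\,T(1+A)}.$$

The proof is given in App. C. An adversary can repeat any sequence of costs that returns the state exactly to its starting point, so all such cycles must have small regret. A degree argument supplies many short cycles. Playing two groups of nodes against each other then forces the update to be nearly linear in the gradient, with a matrix that varies slowly with the state. Long cycles force the inverse of this matrix to be a Hessian.

**Corollary 4** *With exact consensus and $T\ge T_0(1+A)$, the minimax dynamic regret of primal averaging is $\Theta(nbL\sqrt{\Lambda(X)T(1+A)})$, with absolute implied constants.*

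This follows by setting $\tau=1$ in Theorem 2.

**Remark 1.** For static regret, Theorem 3 extends to updates $U_i(y,\alpha_tg)$ with non-increasing $\alpha_t>0$. Give zero costs before round $t_0=\lceil T/2\rceil$, and afterwards multiply the cost in round $t$ by $\alpha_T/\alpha_t$. The dynamics become those of the fixed rule $U_i(y,\alpha_Tg)$. A regret bound holds on every prefix, since later costs can be zero. By Abel summation, the fixed rule therefore satisfies the same bound multiplied by $\alpha_{t_0}/\alpha_T$. For $\alpha_t\propto t^{-1/2}$ this factor is at most $\sqrt2$.

The threshold $T_0$ comes from a compactness argument and is not explicit. The next result treats the opposite regime, in which the dimension is large compared with the horizon.

**Theorem 5** *For every $p\in(1,\infty)$ with $p\ne2$, there is $c_p>0$ with the following property. On $\ell_p^d$, for $n\ge2$ and $1\le T\le c_p\log d$, every primal-averaging method with exact consensus has worst-case static regret at least $c_p\,nbL\,T$.*

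Theorem 5 is proved in App. D.

**Remark 2.** On these balls a single node has regret $O_p(T^{1-1/\max(p,2)})$ in every dimension (Srebro et al., 2011). With exact consensus, nodes that average their *gradients* reproduce that algorithm while sending one vector per round. The lower bounds are therefore due to the choice of what is averaged.

## 6. Dependence on the Geometry

Let $d_X$ be the Banach–Mazur distance from $X$ to Euclidean space. Thus $d_X^2$ is the least number such that $\|v\|^2\le Q(v)\le d_X^2\|v\|^2$ for some quadratic form $Q$. It is the same for $X$ and its dual. Let $\ell_2^m(X)$ denote $X^m$ with the norm $(\sum_j\|x_j\|^2)^{1/2}$.

**Theorem 6** *The averaging constant has the following properties.*

*(a) For every $X$, we have $2\log(1+d_X/2)\le\Lambda(X)\le d_X^2$.*

*(b) $\Lambda(\ell_1^d)=\Theta(\log 2d)$.*

*(c) For every $X$ and $m\ge d_X^4$, we have $d_X^2/12\le\Lambda(\ell_2^m(X))\le d_X^2$.*

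*(d) For $m\times m$ matrices with the nuclear norm, $\Lambda\ge c\,m^{1/4}$.*

The proof is given in App. E. Together with Corollary 4, it gives the primal-averaging column of the table. The single-node column is classical (see Kakade et al., 2012). Part (a) and Theorems 2 and 3 also give the following characterization.

**Corollary 7** *Over a family of normed spaces, primal averaging with exact consensus can attain static regret $O(nbL\sqrt T)$ with a uniform constant if and only if $d_X$ is bounded over the family.*

Finally, we compare with the assumption used in earlier work.

**Proposition 8** *Let $r$ be differentiable and $1$-strongly convex on $\mathcal X$, with $D_r(x,\cdot)$ convex for every $x\in\mathcal X$. Then $\sup_{x,y\in\mathcal X}D_r(x,y)\ge d_X^2$.*

Proposition 8 is proved in App. F.

**Remark 3.** Bounds based on separate convexity contain terms of order $\alpha^{-1}\sup D_r+\alpha T$. On a norm ball they are therefore at least of order $d_X\sqrt T$. On the $\ell_1$ ball, Theorem 2 reduces this factor from $\sqrt d$ to $\sqrt{\log d}$. Symmetry of the domain matters here, and Proposition 8 does not apply to entropy on the simplex.

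## 7. Conclusion

One geometric quantity determines the long-horizon minimax regret of primal averaging, and mirror descent with a concordant regularizer attains it. In some natural geometries, no local rule recovers what a single node can do.

The lower bounds concern adversarial costs, exact consensus, and deterministic nodes whose only state is the averaged vector. They do not cover auxiliary variables or i.i.d. data. An explicit value of $T_0$ and the sharp exponent for the nuclear norm remain open.

## A. Additional Preliminaries

Let $r$ satisfy (3) on $a\mathcal X$, with $\nabla r(0)=0$. We use $a=4$ in App. B and $a=1$ in App. E. Define

$$\Phi(\theta)=\max_{y\in a\mathcal X}\{\langle\theta,y\rangle-r(y)\},\qquad h=\nabla\Phi,\qquad\mathcal D=\{\theta:\|h(\theta)\|<a\}.$$

By strong convexity, $h$ is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$, $h(0)=0$, and $\langle\theta,h(\theta)\rangle\ge\|h(\theta)\|^2$. On the open set $\mathcal D$, the map $h$ inverts $\nabla r$, and $W=\nabla^2\Phi$ equals $H(h(\cdot))^{-1}$.

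**Lemma 9** *On $\mathcal D$ we have $\|W\xi\|^2\le\langle\xi,W\xi\rangle\le\|\xi\|_*^2$. If $[\theta,\theta']\subset\mathcal D$ and $s=\|\theta'-\theta\|_*$, then*

$$\|W(\theta)^{-1}W(\theta')\xi-\xi\|_*\le(e^s-1)\|\xi\|_*,\qquad W(\theta')\preceq e^sW(\theta).$$

*Proof.* The first claim follows from (3) with $v=W\xi$. Differentiating $W$ in a direction $g$ gives $\partial_gW=-W\Gamma_g$, where $\Gamma_g\xi=\nabla^3r[Wg,W\xi]$. By (3), $\Gamma_g$ has operator norm at most $\|g\|_*$ on the dual space. The symmetric matrix $W^{-1/2}(\partial_gW)W^{-1/2}$ is similar to $-\Gamma_g$, so $\partial_gW\preceq\|g\|_*W$. Both estimates now follow from Grönwall's inequality. □

The next fact is the homotopy invariance of the Brouwer degree (Deimling, 1985).

**Lemma 10 (Continuation)** *Let $\Psi_s:\rho\mathcal B\to\mathbb R^d$, $s\in[0,1]$, be jointly continuous. Suppose that on the boundary of $\rho\mathcal B$ we have $\langle\zeta,\Psi_0(\zeta)\rangle>0$, and $\Psi_s(\zeta)\ne0$ for all $s$. Then $\Psi_1$ has a zero.*

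## B. Proofs of Lemma 1 and Theorem 2

### B.1. Proof of Lemma 1

Let $\theta_j=\nabla r(x_j)$ and $\bar\theta=\sum_jp_j\theta_j$. Since $h$ is $1$-Lipschitz, $\bar\theta+\frac12\mathcal B\subset\mathcal D$. For $\zeta\in\frac12\mathcal B$, Lemma 9 gives

$$W(\bar\theta)^{-1}\big(h(\bar\theta+\zeta)-h(\bar\theta)\big)=\zeta+E(\zeta),\qquad\|E(\zeta)\|_*\le\|\zeta\|_*^2.$$

The map $\zeta\mapsto\sum_jp_jE(\theta_j-\bar\theta)-E(\zeta)$ sends $2\delta^2\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\zeta$, and then $h(\bar\theta+\zeta)=\sum_jp_jx_j$. □

### B.2. Proof of Theorem 2

Consider one update from $y\in3\mathcal X$ to $x$. The function $\ell(\cdot)=\chi\langle g,\cdot\rangle+2(\|\cdot\|-1)_+$ is $3$-Lipschitz, so optimality and strong convexity give $\|x-y\|\le3\alpha$. If $\|y\|\le2$, this implies $x\in3\mathcal X$. Otherwise $\chi=0$, and $\ell(x)\le\ell(y)$ implies $\|x\|\le\|y\|$. By induction, all states stay in $3\mathcal X$. The constraint in (4) is thus inactive, and $\|\nabla r(x)-\nabla r(y)\|_*\le3\alpha$.

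For $u\in\mathcal X$ we have $\langle g,\pi(y)-u\rangle\le\ell(y)-\ell(u)$. When $\chi=1$, this holds because $\|y-\pi(y)\|=(\|y\|-1)_+$. When $\chi=0$, the right side exceeds $2$. The three-point identity and $\ell(y)-\ell(x)\le9\alpha$ then give

$$\langle g,\pi(y)-u\rangle\le\frac{D_r(u,y)-D_r(u,x)}\alpha+9\alpha.\tag{5}$$

We next show by induction that the points $\theta_{i,t}=\nabla r(y_{i,t})$ have diameter at most $16\alpha\tau$. If this holds in round $t$, Lemma 1 applies to the $x_{j,t+1}$ with $\delta=22\alpha\tau$, and $2\delta^2\le\alpha$. Hence

$$\theta_{i,t+1}=\sum_jP^t_{ij}\theta_{j,t}+e_{i,t},\qquad\|e_{i,t}\|_*\le4\alpha.$$

Mixing never increases a diameter, and $\tau$ rounds halve it. The new diameter is therefore at most $8\alpha\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=16\alpha\tau$. Since $\pi$ is $2$-Lipschitz, $\|z_{i,t}-z_{j,t}\|\le32\alpha\tau$.

The function $\theta\mapsto\Phi(\theta)-\langle\theta,u\rangle+r(u)$ is convex and $5$-Lipschitz, and it equals $D_r(u,y)$ at $\theta=\nabla r(y)$. Lemma 1 and double stochasticity give

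$$\sum_iD_r(u,y_{i,t+1})\le\sum_iD_r(u,x_{i,t+1})+10n\delta^2.$$

Also, $D_r(\cdot,y)$ is $16\Lambda$-Lipschitz and $D_r(u_1,0)\le8\Lambda$. Summing (5) with $u=u_t$ and adding the disagreement term yields

$$\frac{\mathrm{Reg}_T}{nbL}\le\frac{16\Lambda(1+A)}\alpha+T\Big(9\alpha+\frac{10\delta^2}\alpha+32\alpha\tau\Big)\le\frac{16\Lambda(1+A)}\alpha+5000\alpha\tau^2T.$$

This proves the theorem when the first term defining $\alpha$ is the smaller one. Otherwise $T\le1000\tau\sqrt{\Lambda T(1+A)}$, and the trivial bound $2nbLT$ suffices. □

## C. Proof of Theorem 3

With exact consensus, all nodes share one state $y$. Split them into groups $I_1,I_2$ of size at least $n/3$. For $\xi,\eta\in\mathcal B$, give each node in $I_1$ the gradient $-\frac{nbL}{3|I_1|}\xi$, and each node in $I_2$ the gradient $-\frac{nbL}{3|I_2|}\eta$. The next state has the form

$$y+F_y(\xi)+G_y(\eta),$$

where $F$ and $G$ are the sums of $(U_i-y)/n$ over the two groups. For $\|y\|<1$, these maps are jointly continuous and vanish at $0$, and

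$$\langle\xi,F_y(\xi)\rangle>0,\qquad\langle\xi,G_y(\xi)\rangle>0\qquad(\xi\ne0).\tag{6}$$

Call $(\xi,\eta)$ a *move*, with *charge* $\xi+\eta$. The regret of a sequence of moves, in units of $nbL/3$, is the affine function

$$\mathcal R(u)=\sum_t\langle\xi_t+\eta_t,\,u-\pi(y_t)\rangle.$$

A *history* is a sequence of moves from the initial state. We work under the following hypothesis.

**(H)** Every history of at most $T$ moves has $\mathcal R\le R$ on $\mathcal X$, and $\epsilon=384R/T$ is below a sufficiently small absolute constant.

A single move shows that $R\ge2$, so $T$ is large. In vector equations, $O(\epsilon)$ denotes a vector of dual norm at most $K\epsilon$.

### C.1. Key Lemmas

A state $y$ is *accessible* if $\|y\|\le1/2$ and it ends a history of at most $T/2$ moves with $\mathcal R\ge-31R$ on $\mathcal X$. A cycle of $l\le T/4$ moves starting at such a state can be repeated at least $T/(4l)$ times. By (H), its regret satisfies

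$$\mathcal R_{\rm cycle}(u)\le l\epsilon/3\qquad(u\in\mathcal X).\tag{7}$$

A move is *short* if $\xi,\eta\in\frac14\mathcal B$. Let $\sigma(y)$ be the maximum of $\|F_y\|$ and $\|G_y\|$ over $\frac14\mathcal B$. This is continuous for $\|y\|<1$. A state is *regular* if it is accessible and $\sigma(y)\le1/8$.

The first lemma describes the update at a regular state.

**Lemma 11** *Let $y$ be regular.*

*(a) A short move from $y$, and any other move from $y$ with the same endpoint, have charges within $4\epsilon$ of each other.*

*(b) We have $\sigma(y)\le4\epsilon$. If $\xi\in\frac14\mathcal B$, $\xi'\in\frac15\mathcal B$ and $y'=y+F_y(\xi)$, then $F_y(\xi')=F_{y'}(\zeta)$ for some $\zeta$ with $\|\zeta-\xi'\|_*\le16\epsilon$.*

*(c) Let $\xi_1,\dots,\xi_m\in\frac18\mathcal B$, $t_k\in\mathbb R$ and $\lambda=1+\sum|t_k|$, with $m\lambda\epsilon$ below a small absolute constant. Every solution $\zeta\in\frac18\mathcal B$ of $F_y(\zeta)=\sum t_kF_y(\xi_k)$ satisfies $\zeta=\sum t_k\xi_k+O(m\lambda\epsilon)$. A solution exists if $\|\sum t_k\xi_k\|_*\le1/9$.*

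*Proof.* (a) Consider a move with charge $\omega$ and displacement $v$, where $\|v\|\le1/4$. Call $\zeta\in\mathcal B$ a *return* if $F_{y+v}(\zeta)=-v$. For any return, (7) gives

$$\langle\omega+\zeta,u-y\rangle+\langle\zeta,-v\rangle\le\epsilon\qquad(u\in\mathcal X).$$

The second term is nonnegative by (6), and $\mathcal X-y\supset\frac12\mathcal X$. Hence

$$\|\omega+\zeta\|_*\le2\epsilon.\tag{8}$$

If $(\xi,\eta)$ is short, every return for $(s\xi,s\eta)$, $s\in[0,1]$, therefore has norm at most $1/2+2\epsilon<1$. By continuation, a return exists. It serves every move with the same endpoint, so (8) proves (a).

For $\xi\in\frac15\mathcal B$, apply (a) and continuation to $G_y(\zeta)=F_y(s\xi)$. This gives a vector $\xi^\sharp$ with

$$G_y(\xi^\sharp)=F_y(\xi),\qquad\|\xi^\sharp-\xi\|_*\le4\epsilon.\tag{9}$$

(b) Let $(\xi,\eta)$ be short, with return $\zeta'$. Put $v=F_y(\xi)$ and $w=G_y(\eta)$. Suppose that $\zeta\in\mathcal B$ solves $F_{y+v}(\zeta)=w$. The cycle $y\to y+v\to y+v+w\to y$ gives

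$$\langle\xi,u-y\rangle+\langle\zeta,u-y-v\rangle+\langle\zeta',u-y-v-w\rangle\le\epsilon.\tag{10}$$

Since $\langle\zeta',v+w\rangle\le0$, we get $\|\xi+\zeta+\zeta'\|_*\le2\epsilon+2\sigma(y)$. With (8), this gives

$$\|\zeta-\eta\|_*\le4\epsilon+2\sigma(y).\tag{11}$$

In particular $\|\zeta\|_*<1$, so continuation along $(s\xi,s\eta)$ shows that a solution exists.

Taking $u=y+v+w$ in (10) and using (6) gives $\langle\xi,w\rangle\le\epsilon$. This holds for every $\xi\in\frac14\mathcal B$, so $\|w\|\le4\epsilon$. Exchanging the groups gives $\sigma(y)\le4\epsilon$. The remaining claim is (11) with $\eta=(\xi')^\sharp$.

(c) We drop the subscript $y$. Apply continuation to $F(\zeta)+G(s\xi^\sharp)=0$, using (a) to compare with the zero move. This gives

$$-F(\xi)=F(-\xi+O(\epsilon))\qquad(\xi\in\tfrac15\mathcal B).$$

Next let $\xi,\xi'\in\frac16\mathcal B$, and consider $2F(\zeta)=F(s\xi')+G(s\xi^\sharp)$ on $\frac15\mathcal B$. The left side equals $F(\zeta)+G(\zeta^\sharp)$. By (a), every solution is $s(\xi+\xi')/2+O(\epsilon)$, and hence is interior. Continuation proves the case $t=1/2$ of

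$$tF(\xi)+(1-t)F(\xi')=F\big(t\xi+(1-t)\xi'+O(\epsilon)\big).\tag{12}$$

Now let $\xi,\xi'\in\frac17\mathcal B$. Every dyadic $t\in[0,1]$ is obtained by repeatedly taking a midpoint with $0$ or $1$. Each such operation halves the previous error and adds $O(\epsilon)$. So (12) holds uniformly for dyadic $t$, and by compactness for all $t\in[0,1]$. By induction it extends to convex combinations of $m+1$ points of norm at most $1/8+O(\epsilon)$, with error $O(m\epsilon)$.

Divide the equation in (c) by $\lambda$. Its left side becomes a convex combination of $0$ and $F(\zeta)$. Its right side becomes a convex combination of $0$ and the vectors $\operatorname{sign}(t_k)F(\xi_k)$. Part (a) now gives the estimate. Existence follows by continuation on $\frac18\mathcal B$, with each $\xi_k$ replaced by $s\xi_k$. □

A *step* is a move $(\xi,0)$ with $\xi\in\frac19\mathcal B$. A step from $y$ is *aimed at* $z$ if $\langle\xi,z-y\rangle\ge0$. The next lemma supplies regular states.

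**Lemma 12** *(a) Some history of at most $T/4$ moves, with $\mathcal R\ge-R$ on $\mathcal X$, ends at a regular state $y_0$ with $\|y_0\|\le1/32$.*

*(b) Extend this history by steps aimed at $z$, and then by steps aimed at $z'$, where $z,z'\in\frac12\mathcal X$. Suppose that every step starts in $0.45\mathcal X$ and that there are at most $T/2$ moves in total. Then all new states are regular, and $\mathcal R\ge-7R$ on $\mathcal X$ throughout the first phase.*

*(c) From any regular $y$ and for any $z$, there is a step $\xi$ whose endpoint $y'$ satisfies $\|z-y'\|\le9\langle\xi,z-y\rangle\le\|z-y\|$.*

We say that the step in (c) *pursues* $z$. It is aimed at $z$.

*Proof.* (a) If $\|y\|>1/32$, play $(\xi,0)$, where $\xi$ is a unit functional with $\langle\xi,\pi(y)\rangle=-\|\pi(y)\|$. This raises $\mathcal R(0)$ by more than $1/32$.

If $\|y\|\le1/32$ and $\sigma(y)>1/8$, play a short move with one nonzero component and displacement of norm above $1/8$. Follow it by a move of the first kind. The pair raises $\mathcal R(0)$ by more than $3/32-1/128>2/32$.

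By (H), within $32R+2\le T/4$ moves we reach a state where neither case applies. There $\mathcal R(0)\ge0$, so $\mathcal R(u)=2\mathcal R(0)-\mathcal R(-u)\ge-R$.

(b) Suppose $\mathcal R(z)\ge-aR$ with $\|z\|\le1/2$. For $u\in\mathcal X$, the point $u'=(4z-u)/3$ lies in $\mathcal X$, so

$$\mathcal R(u)=4\mathcal R(z)-3\mathcal R(u')\ge-(4a+3)R.$$

Aimed steps do not decrease the regret at their target. This gives $-7R$ in the first phase and $-31R$ in the second.

If a step starts at a regular $y$, all points $y+F_y(s\xi)$, $s\in[0,1]$, are therefore accessible. Along this curve $\sigma$ is continuous, and by Lemma 11(b) it takes no value in $(4\epsilon,1/8]$. So the endpoint is regular.

(c) Kakutani's theorem gives $\xi\in\frac19\partial\|\cdot\|(z-y-F_y(\xi))$. Then $\|z-y'\|=9\langle\xi,z-y'\rangle\le9\langle\xi,z-y\rangle$ by (6). The other inequality holds because $\|\xi\|_*\le1/9$. □

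We can now extract a regularizer from the update rules.

**Lemma 13** *Fix $X$ and $C>0$. Suppose that for arbitrarily large $T$, some method and initial state satisfy (H) with $R=C\sqrt T$. Then $\Lambda(X)\le KC^2$.*

*Proof.* Along this sequence $\epsilon\to0$ and $R\epsilon=384C^2$. The terms $o(1)$ below are uniform over regular states. The constants $K_1,K_2$ may depend on $X$ and $C$, but not on $T$.

*Step 1: Linearization.* At a regular $y$, choose $\xi_1,\dots,\xi_d\in\frac19\mathcal B$ to maximize $|\det(F_y(\xi_1),\dots,F_y(\xi_d))|$. By (6), the image of $\frac19\mathcal B$ spans $\mathbb R^d$, so the maximum is positive. Define a linear map $H_y$ by $H_yF_y(\xi_k)=\epsilon\xi_k$.

For $\xi\in\frac19\mathcal B$, Cramer's rule gives $F_y(\xi)=\sum t_kF_y(\xi_k)$ with $|t_k|\le1$. By Lemma 11(c),

$$\|\epsilon^{-1}H_yF_y(\xi)-\xi\|_*=O(d^2\epsilon)=o(1).\tag{13}$$

Brouwer's theorem then shows that $\epsilon^{-1}H_yF_y(\frac19\mathcal B)\supset\frac1{10}\mathcal B$. So $H_y$ is invertible, and every $v$ with $\|H_yv\|_*\le\epsilon/10$ is the displacement of a step. Using $\sigma(y)\le4\epsilon$, (6) and homogeneity, we obtain for all $v$

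$$\|H_yv\|_*\ge\|v\|/40,\qquad\langle H_yv,v\rangle\ge-o(1)\|H_yv\|_*\|v\|.\tag{14}$$

Suppose $y'$ is reached from $y$ by $l\le1/(2000\epsilon)$ steps through regular states. Let $\|H_yv\|_*=\epsilon/10$, and write $v=F_y(\xi)$ for a step $\xi$. Applying Lemma 11(b) $l$ times gives $v=F_{y'}(\zeta)$ with $\|\zeta-\xi\|_*\le16l\epsilon$. In particular $\|\zeta\|_*\le0.108+o(1)<1/9$. By (13) at both endpoints and homogeneity,

$$\|(H_{y'}-H_y)v\|_*\le(160\,l\epsilon+o(1))\|H_yv\|_*\quad\text{for all }v.\tag{15}$$

*Step 2: A uniform bound.* Let $y\in\frac14\mathcal X$ be reached in the first phase of Lemma 12(b), within $T/3$ moves in total. For a unit vector $e$, pursue $z'=y+e/10$. The states $y_k$ remain in $z'+\frac1{10}\mathcal X\subset0.45\mathcal X$.

Each step that ends farther than $1/20$ from $z'$ raises $\mathcal R(z')$ by at least $1/180$. Since $\mathcal R(z')\in[-7R,R]$, after some $N\le1440R+1<T/6$ steps we have $\|y_N-z'\|\le1/20$.

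As $N\epsilon$ is bounded, these steps split into a bounded number of blocks to which (15) applies. Hence $\|H_yv\|_*$ is at most a bounded multiple of $\|H_{y_k}v\|_*$, for all $k$ and $v$. By (13), $\|H_{y_k}(y_{k+1}-y_k)\|_*\le\epsilon$. Summing over the steps gives $\|H_y(y_N-y)\|_*\le K_1$.

Since $e$ was arbitrary, the convex set $\mathcal K=\{v:\|H_yv\|_*\le K_1\}$ satisfies $\frac1{10}\mathcal X\subset\mathcal K+\frac1{20}\mathcal X$. Comparing support functions gives $\frac1{20}\mathcal X\subset\mathcal K$. So $\|H_y\|\le K_2=20K_1$.

*Step 3: Walking along segments.* To *walk* toward $z$, repeatedly take a step with displacement $v=\lambda(z-y)$, where $y$ is the current state and $\lambda\le1$ is maximal subject to $\|H_yv\|_*\le\epsilon/10$. By (6), these steps are aimed at $z$.

Walk from $y_0$ toward any $z\in\frac14\mathcal X$. By Step 2, each step but the last has length at least $\epsilon/(10K_2)$. So we arrive in $O(\sqrt T)$ steps, before the total reaches $T/3$. Thus every $z\in\frac14\mathcal X$ is regular with $\|H_z\|\le K_2$, and every segment in $\frac14\mathcal X$ can be walked.

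Walking from $y$ to $y'$ takes at most $1+10\epsilon^{-1}\sup_{z\in[y,y']}\|H_z(y'-y)\|_*$ steps. For $\|y'-y\|\le1/(40000K_2)$, inequality (15) therefore gives

$$\|(H_{y'}-H_y)v\|_*\le\Big(1600\sup_{z\in[y,y']}\|H_z(y'-y)\|_*+o(1)\Big)\|H_yv\|_*.\tag{16}$$

The maps $y\mapsto H_y$ are thus uniformly bounded, and uniformly Lipschitz up to an additive $o(1)$. By the Arzelà–Ascoli argument, a subsequence converges uniformly on $\frac14\mathcal X$ to a Lipschitz map $H$. We may also assume that $y_0$ converges to a point $\bar y$.

*Step 4: The limit is a Hessian.* Walk along a fixed polygonal path $\Gamma$ in $\frac14\mathcal X$. This takes $O(1/\epsilon)$ steps, so (13) gives

$$\epsilon\,\mathcal R_\Gamma(u)\longrightarrow\int_\Gamma\langle H(y)\,dy,\,u-y\rangle.\tag{17}$$

If $\Gamma$ is closed, (7) bounds $\mathcal R_\Gamma(u)$ above by a constant, so the integral is at most $0$. Reversing $\Gamma$ shows that it equals $0$ for every $u\in\mathcal X$. Hence $\oint H\,dy=0$ and $\oint\langle H\,dy,y\rangle=0$.

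The first identity makes $H$ the derivative of a map $\theta$. Integrating the second by parts gives $\oint\langle\theta,dy\rangle=0$. So $\theta=\nabla r$ and $H=\nabla^2r$ for some function $r$.

By (14), the symmetric matrix $H$ is positive definite and $\|H^{-1}\xi\|\le40\|\xi\|_*$. The inequality $\langle\xi,v\rangle^2\le\langle\xi,H^{-1}\xi\rangle\langle Hv,v\rangle$ then gives $\langle Hv,v\rangle\ge\|v\|^2/40$. By (16), almost everywhere,

$$\|\nabla^3r[v,w]\|_*\le1600\|Hv\|_*\|Hw\|_*.\tag{18}$$

The walk from $y_0$ to $z$ has regret at most $2R$ on $\mathcal X$. Passing to the limit as in (17),

$$\langle\nabla r(z)-\nabla r(\bar y),u-z\rangle+D_r(z,\bar y)\le768C^2\qquad(u\in\mathcal X).$$

Hence $\|\nabla r(z)-\nabla r(\bar y)\|_*\le1024C^2$ on $\frac14\mathcal X$.

Finally, mollify $r$ to obtain a smooth $\tilde r$ near $\frac15\mathcal X$. Since $H$ is uniformly continuous and uniformly invertible, a fine enough mollification satisfies (18) with $3200$ in place of $1600$. The function $16000\,\tilde r(x/5)$, with its linear part at $0$ removed, is concordant and has gradient bound $KC^2$. □

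### C.2. Proof of the Theorem

Choose $C=c\sqrt{\Lambda(X)}$ small enough that the conclusion of Lemma 13 fails. Then there is an integer $T_0$ such that, for every $T'\ge T_0$, every method from every initial state can be forced within $T'$ moves to have $\mathcal R(u)>C\sqrt{T'}$ for some $u\in\mathcal X$.

Divide the horizon into $S=\lfloor A/2\rfloor+1$ blocks of length $T'=\lfloor T/S\rfloor\ge T_0$. Apply this statement in each block, and give zero costs in unused rounds. The comparators have path length at most $2(S-1)\le A$. Since $S\ge(1+A)/3$,

$$\mathrm{Reg}_T\ge\frac{nbL}3\,SC\sqrt{T'}\ge\frac{nbL}3\,C\sqrt{T(1+A)/6}.\qquad\square$$

## D. Proof of Theorem 5

Let $q=p/(p-1)$. We choose a large integer $m=m(p)$, then a small $\epsilon=\epsilon(p)$, and show that (H) fails for $R=\epsilon T/384$. We use the standard type inequality

$$\mathbb E\Big\|\sum_k\gamma_kx_k\Big\|_s^2\le s\sum_k\|x_k\|_s^2\qquad(2\le s<\infty),\tag{19}$$

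where the $\gamma_k$ are independent uniform signs.

For a regular $y$ and a functional $\nu$, let $w_y(\nu)=\max_{\xi\in\mathcal B/9}|\langle\nu,F_y(\xi)\rangle|$. For $\zeta\in\frac18\mathcal B$, Lemma 11(c) shows that $F_y(\zeta)/(10(\|\zeta\|_*+\sqrt\epsilon))$ is the displacement of a step. So

$$|\langle\nu,F_y(\zeta)\rangle|\le10(\|\zeta\|_*+\sqrt\epsilon)\,w_y(\nu).\tag{20}$$

Take at most $2^m$ vectors $\xi_k\in\frac19\mathcal B$, and weights with $\sum|t_k|\le1$. A second use of Lemma 11(c) gives

$$\Big|\Big\langle\nu,\sum_kt_kF_y(\xi_k)\Big\rangle\Big|\le10\Big(\Big\|\sum_kt_k\xi_k\Big\|_*+2\sqrt\epsilon\Big)w_y(\nu).\tag{21}$$

We claim that some unit $\nu$ has $w_{y_0}(\nu)\le2^{-l}$, where $l=\lfloor\log_md\rfloor$. In proving this we omit the subscript $y_0$. Note that $w\le1$ on unit functionals.

*Case $p<2$.* For a set $J$ of coordinates, let $w(J)=\max_{\xi\in\mathcal B/9}\|F(\xi)_J\|_p$. This is the largest value of $w(\nu)$ over unit $\nu$ supported on $J$. Split $J$ into $m$ equal parts $J_k$, with maximizers $\xi_k$. Jensen's inequality on each part, followed by (21) and (19) in $\ell_q$, gives

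$$m^{1/p-1}\min_kw(J_k)\le\Big(\mathbb E\Big\|\frac1m\sum_k\gamma_kF(\xi_k)_J\Big\|_p^p\Big)^{1/p}\le2\sqrt{q/m}\;w(J).$$

For large $m$, some part has $w(J_k)\le w(J)/2$. Starting with $m^l$ coordinates and repeating proves the claim.

*Case $p>2$.* Given $m$ disjointly supported unit functionals $\nu_k$, consider the unit functionals $\nu_\gamma=m^{-1/q}\sum\gamma_k\nu_k$. Choose steps $\xi_\gamma$ and signs $s_\gamma$ with $w(\nu_\gamma)=s_\gamma\langle\nu_\gamma,F(\xi_\gamma)\rangle$. Put $\hat\xi_k=\mathbb E[\gamma_ks_\gamma\xi_\gamma]$, and take unit vectors $x_k$ with $\langle\hat\xi_k,x_k\rangle=\|\hat\xi_k\|_q$. By (19) in $\ell_p$,

$$\sum_k\|\hat\xi_k\|_q=\mathbb E\Big\langle s_\gamma\xi_\gamma,\sum_k\gamma_kx_k\Big\rangle\le\sqrt{pm}/9.$$

Applying (21) to each $\nu_k$ gives

$$\mathbb E\,w(\nu_\gamma)=m^{-1/q}\sum_k\big\langle\nu_k,\mathbb E[\gamma_ks_\gamma F(\xi_\gamma)]\big\rangle\le2\sqrt p\,m^{1/2-1/q}\max_kw(\nu_k).$$

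For large $m$, some $\nu_\gamma$ has $w(\nu_\gamma)\le\frac12\max_kw(\nu_k)$. Merging $m^l$ coordinate functionals in groups of $m$, over $l$ levels, proves the claim.

Now let a step join regular states $y$ and $y'$, and let $\xi\in\frac19\mathcal B$. By Lemma 11(b) at $y$ and Lemma 11(a) at $y'$, every solution $\zeta\in\frac18\mathcal B$ of $F_y(\zeta)=F_{y'}(s\xi)$ is within $20\epsilon$ of $s\xi$. By continuation, a solution exists at $s=1$. Then (20) gives $w_{y'}(\nu)\le2w_y(\nu)$.

Choose $z$ with $\|z\|=\langle\nu,z\rangle=1/8$, and pursue it from $y_0$ for $\lfloor T/4\rfloor$ steps. All states have norm at most $9/32$ and are regular. For small $c_p$ we have $l\ge T+5$, so $\langle\nu,y\rangle$ changes by at most $2^{T-l}\le1/32$ in total. Hence $\|z-y\|\ge1/16$ throughout, and each step raises $\mathcal R(z)$ by at least $1/144$.

This gives $\lfloor T/4\rfloor/144\le2R=\epsilon T/192$, which is false for small $\epsilon$. So some history has regret above $nbL\,\epsilon T/1152$. □

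## E. Proof of Theorem 6

For the lower bounds, let $r$ be any concordant regularizer and let $M$ be its gradient bound. Then $\mathcal D\subset M\mathcal B$. By the definition of $d_X$, a positive definite form on the dual of $X$ that is bounded by $\|\cdot\|_*^2$ is at most $d_X^{-2}$ at some unit vector.

### E.1. General Bounds and the $\ell_1$ Ball

The regularizer $Q/2$, with $Q$ from the definition of $d_X$, gives $\Lambda\le d_X^2$.

For the lower bound, take a unit $\xi$ with $\langle\xi,W(0)\xi\rangle\le d_X^{-2}$. Until the ray $s\xi$ leaves $\mathcal D$, Lemma 9 gives $\|W(s\xi)\xi\|\le e^{s/2}/d_X$. Hence $\|h(s\xi)\|\le2(e^{s/2}-1)/d_X$. The ray leaves at some $s\le M$, where $\|h\|=1$. This proves (a).

For (b), the lower bound follows from (a) and $d_X=\sqrt d$. For the upper bound, take $r(x)=\sum_j\varphi(x_j)$ with $\varphi'(t)=2\operatorname{arcsinh}(d\cdot t)$. Then $\varphi''(t)=2(t^2+d^{-2})^{-1/2}$ and $|\varphi'''|\le(\varphi'')^2$, which gives the second inequality in (3). On $\mathcal X$ we have $\sum_j1/\varphi''(x_j)\le1$, so the first follows from Cauchy–Schwarz. The gradient bound is $2\operatorname{arcsinh}d$. □

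### E.2. Sums of Normed Spaces

The upper bound in (c) follows by summing $Q/2$ over the blocks. For the lower bound, work in $\ell_2^m(X)$, and put $\beta=d_X^{-2}$, $k=\lfloor d_X^4\rfloor$ and $\theta_0=0$.

Suppose that $\|h(\theta_{j-1})\|\le1/2$. Choose a unit functional $\xi_j$ supported on block $j$ with

$$\langle\xi_j,W(\theta_{j-1})\xi_j\rangle\le\beta,\qquad\langle\xi_j,h(\theta_{j-1})\rangle\le0.$$

The segment from $\theta_{j-1}$ to $\theta'=\theta_{j-1}+\xi_j/4$ lies in $\mathcal D$. Lemma 9 gives $\Phi(\theta')\le\Phi(\theta_{j-1})+\beta/16$.

Let $y_j$ maximize $\langle\theta',y\rangle-r(y)$ over $\|y\|\le1/2$. Put $\theta_j=\nabla r(y_j)$ and $\nu_j=\theta'-\theta_j$. Optimality gives $\langle\nu_j,y_j\rangle=\frac12\|\nu_j\|_*$. By convexity of $\Phi$,

$$\Phi(\theta_j)+\tfrac12\|\nu_j\|_*\le\Phi(\theta')\le\Phi(\theta_{j-1})+\beta/16.$$

Since $\Phi$ is minimized at $0$, summing gives $\sum_{j\le k}\|\nu_j\|_*\le k\beta/8$. Therefore

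$$M\ge\|\theta_k\|_*\ge\frac{\sqrt k}4-\frac{k\beta}8\ge\frac{\sqrt k}8\ge\frac{d_X^2}{12}.\qquad\square$$

### E.3. The Nuclear Norm

Here $\|\cdot\|$ is the nuclear norm and $\|\cdot\|_*$ is the operator norm. We may assume that $m$ is large and $M\le m^{1/4}$.

Let $v,v'$ be independent uniform Euclidean unit vectors. The function $s\mapsto\mathbb E\|h(s\,vv'^{\top})\|$ is continuous, is at most $s$, and equals $1$ for $s>M$. Fix $s\in[1/4,M]$ where it equals $1/4$.

On a product of two unit spheres in $\mathbb R^m$, a function that is $s$-Lipschitz in each variable exceeds its mean by $t$ with probability at most $Ke^{-cmt^2/s^2}$ (Milman & Schechtman, 1986). Hence $\|h(s\,vv'^\top)\|\le1/2$ with probability at least $1-1/m$.

Let $\tilde\Phi$ be a mollification of $\Phi$ with radius below $1/8$ in operator norm. Put $\Psi(\theta)=\mathbb E\,\tilde\Phi(V\theta V')$, where $V,V'$ are independent uniform orthogonal matrices. Then $\Psi$ is smooth, convex, and invariant under orthogonal multiplication on either side. Its Hessian forms satisfy $Q_\theta(Z)\le\|Z\|_*^2$.

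Fix $\theta=se_1e_1^\top$, and let $\|\theta'-\theta\|_*\le1/4$. With probability at least $1-1/m$, the $1/8$-neighborhood of the segment $V[\theta,\theta']V'$ lies in $\mathcal D$. Lemma 9 therefore gives

$$Q_\theta(Z)\le2Q_{\theta'}(Z)+\|Z\|_*^2/m.\tag{22}$$

Average $Q_\theta(\sum_{j\ge2}\pm e_je_j^\top)\le1$ over the signs. By invariance, this gives $Q_\theta(e_2e_2^\top)\le1/(m-1)$.

Let $V_t$ be the rotation by $t=1/(4s)\le1$ in the plane of $e_1,e_2$. Apply (22) with $\theta'=V_t\theta$ and

$$Z=V_te_2e_2^\top=\cos t\;e_2e_2^\top-\sin t\;e_1e_2^\top.$$

By invariance $Q_{\theta'}(Z)=Q_\theta(e_2e_2^\top)$, so $Q_\theta(Z)\le K/m$. Since $\sqrt{Q_\theta}$ is a seminorm, it follows that $Q_\theta(e_1e_2^\top)\le Ks^2/m$.

Finally, $\Psi$ is constant on the circle $t\mapsto se_1(\cos t\;e_1+\sin t\;e_2)^\top$. Differentiating twice gives

$$\langle\theta,\nabla\Psi(\theta)\rangle=s^2Q_\theta(e_1e_2^\top)\le Ks^4/m.$$

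As the mollification radius tends to $0$, the left side tends to

$$\mathbb E\langle s\,vv'^\top,h(s\,vv'^\top)\rangle\ge\mathbb E\|h(s\,vv'^\top)\|^2\ge1/16.$$

Hence $M\ge s\ge c\,m^{1/4}$. □

## F. Proof of Proposition 8

Fix $\kappa\in(0,1)$. By Alexandrov's theorem, $\nabla r$ is differentiable at some $y$ with $\|y\|\le\kappa$. Let $H$ be its derivative there.

For $\|v\|=1-\kappa$, the nonnegative convex function $s\mapsto D_r(y-v,y+sv)$ has derivative $\langle Hv,v\rangle$ at $0$. Its value at $1$ is therefore at least $\langle Hv,v\rangle$. Together with strong convexity, this gives for all $v$

$$\|v\|^2\le\langle Hv,v\rangle\le(1-\kappa)^{-2}\big(\sup D_r\big)\|v\|^2.$$

So $\sup D_r\ge(1-\kappa)^2d_X^2$, and we let $\kappa\to0$. □
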